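# Stationary Refinement and Approximation of Any Order via ReLU Convolution Nets With an Optimal Number of Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—For every order $m$ and dimension $d$ we construct one strided ReLU convolution layer whose repetition yields approximation of order $m$ at all dyadic resolutions, in every $L_p$ norm including the uniform norm. The target function enters only through a linear readout of its samples or local averages. With $N$ readout weights the network has $\mathcal O(N)$ edges and depth $\mathcal O(\log N)$, and it attains the rate $N^{-m/d}$. We also determine the cost of the order. With a fixed number $L$ of layers per resolution, the least number of channels is of exact order $2^{m/(2L)}$, even if all weights may be adapted to the target.**

***Index Terms*—Approximation order, convolutional networks, function approximation, refinement.**

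## I. Introduction

Neural networks with enough neurons approximate every continuous function on a cube [1]. This says little about how a network should be organized or what each layer contributes. Heinecke, Ho and Hwang [2] gave a construction in which both are transparent. It uses two-tap convolutions and the rectifier $\rho(x)=\max\{0,x\}$, and each layer halves the supports of a family of characteristic functions. The target $f$ enters only in the last layer, through its $N=2^{jd}$ samples on a dyadic grid. These networks are universal in $L_1$ [2, Thms. 2 and 4, Cor. 5].

That construction emulates piecewise constants, so it is of first order however smooth $f$ is. For $d=1$ it has on the order of $N\log N$ edges (the bound stated in [2] is $\mathcal O(N^2)$). Moreover, its early layers and the accuracy of its input layer must be chosen in terms of the final resolution. Can a single convolution layer, repeated indefinitely, give a prescribed order $m$ at every resolution? If so, how many channels does it need? We answer both questions.

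- We construct one network, with the same filters at all positions and resolutions, whose readout at level $j$ satisfies
$$\|f-A_jf\|_{L_p([0,1]^d)}\le K\big(\omega_m(f,2^{-j})_p+2^{-jm}\|f\|_p\big),\qquad 1\le p\le\infty .$$
Here $\omega_m$ is the $m$-th modulus of smoothness. The readout uses $\mathcal O(N)$ edges of the network, and for continuous $f$ and $p=\infty$ its weights are the same samples as in [2] (Theorems 3 and 4).
- With $L$ layers per level, $\mathcal O(2^{m/(2L)})$ channels suffice. For fixed $d$ and $L$ this is optimal up to a constant factor, even among networks with unshared weights fitted to $f$ (Theorem 7).
- The network can be arranged so that every hidden neuron has at most two incoming and two outgoing edges. Pruning it gives the adaptive rates for Besov classes with no logarithmic loss. A variant has all orders at once if the number of channels may grow, however slowly (Corollaries 5, 6 and 8).

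Unlike [2], we use several channels, stride two, and weights other than $\pm1$.

The closest higher order results with a linear readout are those of Yarotsky [3] and Suzuki [4]; see also [5]. They use $\mathcal O(N\log N)$ weights and build a new network for each accuracy. Petersen and Voigtlaender [6] avoid the logarithm for $p<\infty$, again with a new network for each accuracy, and with weights that grow with $N$. Two recent papers use one network for all accuracies. Zhang, Shen and Xu [7] bound the layer-wise error by the first order modulus for $p<\infty$, using sine and ReLU activations and hidden weights that depend on $f$. Huang, Pang and Ye [8] obtain the rate $N^{-s/d}$ for every smoothness $s$ from one recurrent ReLU layer. They encode $f$ in the digits of a bias and use depth of order $N$. Our depth is logarithmic, and our dependence on $f$ is linear, local and stable. Faster rates per weight are possible when the hidden weights depend discontinuously on $f$ [9], [10], and we do not improve on those. To our knowledge, neither a stationary construction with the properties above nor the sharp channel count was known.

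Several ingredients have precedents. Approximating polynomials by repeatedly refined linear interpolants goes back to the squaring network of [3], and fixed recurrences for polynomials appear in [11]. Networks for a single refinable function are constructed in [12], [13], and [13] stores translates by residue classes, as we do. Terms of higher degree are commonly computed less accurately in Taylor-based constructions such as [10]. Our pruning uses a level-wise allocation as in [4], [8], and our lower bound uses the counting of linear pieces from [14], [3]. The new mechanism is a pair of exact identities (Lemma 2) by which a fixed filter gains more accuracy at each level than it loses by passing to the finer grid.

## II. Stationary ReLU Convolution Networks and Scaling

Fix integers $d,L\ge1$ and $m\ge2$. Let $Q=[0,1]^d$ and $\Lambda_j=\{0,\dots,2^j+m-2\}^d$. Constants $K$ depend only on $d,L,m$, and constants $K_d$ only on $d$. We write $a_+=\max\{a,0\}$, use $\|\cdot\|_p$ for the norm of $L_p(\mathbb R^d)$, and set
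$$\omega_m(f,\tau)_p=\sup_{|y|\le\tau}\Big\|\sum_{i=0}^m(-1)^i\tbinom mi f(\cdot+iy)\Big\|_p .$$

*Definition 1:* A *refinement net* with $C$ channels and $L$ layers per level consists of an input stage and $C\times C$ matrices $W_e$ ($e\in\{0,1\}^d$) and $V_2,\dots,V_L$. The input stage is a finite ReLU network mapping $x\in Q$ to vectors $z_{0,k}(x)\in\mathbb R^C$, $k\in\Lambda_0$. The higher levels are
$$z_{j+1,2k+e}=\rho\circ V_L\circ\cdots\circ\rho\circ V_2\circ\rho\circ W_e\,(z_{j,k}),\qquad 2k+e\in\Lambda_{j+1}. \tag{1}$$

Note that $2k+e\in\Lambda_{j+1}$ implies $k\in\Lambda_j$. The first layer in (1) is a transposed convolution of stride two, with two taps per coordinate. The others are one-tap convolutions and are absent if $L=1$. Levels $0,\dots,j$ together have at most $K_dLC^2m^d2^{jd}$ edges outside the input stage. We call $t=2^jx-k$ the *local coordinate* of the site $(j,k)$. Its children have local coordinates $2t-e$.

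### A. Univariate Refinement

Let $H(y)=\rho(1-|y|)$ be the hat function. For an integer $B\ge2$ put $r_i=\rho((B-i)\mu-i\lambda)$ and
$$G_0(\nu,\lambda,\mu)=\rho\big(\lambda-(B-1)(\nu+\mu)\big),\qquad G_l(\nu,\lambda,\mu)=r_{l-1}-2r_l+r_{l+1}\quad(0<l<B).$$
Each $G_l$ is positively homogeneous, and $G_l(\nu,0,\mu)=0$ for $\nu,\mu\ge0$. Furthermore,
$$H(By-l)=G_l\big(H(y+1),H(y),H(y-1)\big),\qquad y\in\mathbb R,\ 0\le l<B. \tag{2}$$
Indeed, both sides vanish for $|y|\ge1$. For $l=0$ and $|y|\le1$, the right side is $\rho(1-B|y|)$. For $l>0$, we have $r_i=\rho(By-i)$ on $[0,1]$ and $r_i=0$ on $[-1,0]$.

By homogeneity, (2) remains true when all hats carry a common nonnegative weight. This lets a fixed number of neurons refine infinitely many weighted hats at once. For a bivariate polynomial $q$, a mesh size $h>0$ and a residue $c$ modulo 3, define
$$U^h_{c,q}(s)=\sum_{i\equiv c\ (\mathrm{mod}\ 3)}q(ih,h)\,H(s/h-i).$$

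Let $n\ge2$ be even. The bivariate polynomials of total degree at most $n$ are spanned by squares, because each monomial is a product of two monomials of degree at most $n/2$. Fix a basis of nonnegative polynomials. Let $u_n^h(s)$ be the vector of all $U^h_{c,q}(s)$ with $c\in\{0,1,2\}$ and $q$ in this basis.

For every $q$ of degree at most $n$, $U^h_{c,q}$ is a linear function of $u^h_n$ with coefficients independent of $h$. If $q$ depends only on its first variable, the same holds for $I_hq:=\sum_cU^h_{c,q}$, which is the piecewise linear interpolant of $q$ on $h\mathbb Z$.

*Lemma 2:* There are matrices $M,M'$ and $T_b$ ($b\in\mathbb Z$), independent of $h$ and $s$, such that $M'$ has at most $9B(n+1)^2$ rows and, for all $s\in\mathbb R$,
$$u_n^{h/B}(s)=M\rho\big(M'u_n^h(s)\big)\qquad\text{if } h>0, \tag{3}$$
$$u_n^{2h}(2s-b)=T_b\,u_n^h(s)\qquad\text{if } 1/h\in6\mathbb N. \tag{4}$$

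*Proof:* Let $q$ be a basis polynomial. For $0\le l<B$ and $\delta\in\{-1,0,1\}$, the polynomial
$$q_{l,\delta}(\xi,\eta)=q(\xi-\delta\eta+l\eta/B,\ \eta/B)$$
is nonnegative and has degree at most $n$. We claim that
$$G_l\big(U^h_{c-1,q_{l,-1}}(s),\,U^h_{c,q_{l,0}}(s),\,U^h_{c+1,q_{l,1}}(s)\big)=\sum_{i\equiv c}q\big(\tfrac{(Bi+l)h}{B},\tfrac hB\big)H\big(\tfrac{Bs}{h}-Bi-l\big). \tag{5}$$

Suppose that $y=s/h-i$ lies in $(-1,1)$ for some $i\equiv c$. Then only the hats with indices $i-1,i,i+1$ can be nonzero at $s$. The arguments of $G_l$ are therefore $wH(y+1)$, $wH(y)$ and $wH(y-1)$, with the common factor $w=q(ih+lh/B,h/B)\ge0$. By (2), both sides of (5) equal $wH(By-l)$. If there is no such $i$, the middle argument is zero and the other two are nonnegative, so both sides vanish.

Summing (5) over the pairs $(c,l)$ with $Bc+l\equiv c'$ gives $U^{h/B}_{c',q}(s)$. There are $3B$ pairs in all and at most $(n+1)^2$ basis polynomials, and each $G_l$ uses at most three rectifiers. This proves (3).

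For (4), shift the summation index by $b/(2h)$, which is a multiple of 3. This gives $U^{2h}_{c,q}(2s-b)=U^h_{c,\tilde q}(s)$ with $\tilde q(\xi,\eta)=q(2\xi-b,2\eta)$. ■

Passing to a child by (4) doubles the mesh size, and $L$ applications of (3) divide it by $B^L$. If $B^L>2$, polynomials in the local coordinate thus become more accurate from level to level.

### B. Multivariate Function Approximation

We first describe the basis function that the network produces in the limit. Let $\mathcal I=\{0,\dots,m-1\}\setminus\{1\}$. Put $\beta_0=H$ and $\beta_i(t)=\binom ti\chi_{[0,1]}(t)$ for $i\ge2$. These functions are continuous. Define
$$\beta_\alpha(t)=\prod_{i=1}^d\beta_{\alpha_i}(t_i)\quad(\alpha\in\mathcal I^d),\qquad \phi=\sum_{\alpha\in\mathcal I^d}\Delta^\alpha\beta_\alpha ,$$
where $\Delta^\alpha$ is the mixed forward difference with unit steps. For every sequence $c$ and every compactly supported $\gamma$,
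$$\sum_{k\in\mathbb Z^d}c_k\,(\Delta^\alpha\gamma)(t-k)=\sum_{k\in\mathbb Z^d}(\Delta^\alpha c)_k\,\gamma(t-k). \tag{6}$$
Hence, on each cell $k'+Q$, the sum $\sum_kc_k\phi(t-k)$ is Newton's formula for the tensor product interpolant of $c$ on $k'+\{0,\dots,m-1\}^d$. In particular, it reproduces polynomials of degree less than $m$.

Next we express $\beta_\alpha$ through polynomials and rectifiers. Let $\mathcal L_\alpha$ consist of the $2d$ affine functions $1\pm t_i$ (for $\alpha_i=0$) and $t_i,\,1-t_i$ (for $\alpha_i\ge2$). They are all nonnegative exactly on the support box $Q_\alpha$ of $\beta_\alpha$. Let $\mathcal P_\alpha$ consist of the at most $2^d$ products whose $i$-th factor is one of $1\pm t_i$ if $\alpha_i=0$, and is $(-1)^{\alpha_i-1}\binom{t_i}{\alpha_i}$ otherwise. Then, with a sign $\varepsilon_\alpha=\pm1$,
$$\beta_\alpha=\varepsilon_\alpha\,\rho\big(\min(\mathcal P_\alpha\cup\mathcal L_\alpha)\big)\quad\text{on }\mathbb R^d. \tag{7}$$
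Outside $Q_\alpha$ both sides vanish. On $Q_\alpha$ all factors are nonnegative, so $\min\mathcal P_\alpha=|\beta_\alpha|$. This is at most $\min\mathcal L_\alpha$, since $H\le1$ and $|\binom ti|\le t(1-t)$ for $t\in[0,1]$ and $i\ge2$.

We now replace the polynomials in (7) by interpolants, using coarser meshes for higher degrees. This grading is what makes the channel count sharp. Let $D=d+3$. For even $n$ with $2\le n\le md+1$, set
$$\sigma_n=d+(m+d+1-n)_+,$$
and let $B_n$ be the least positive even integer with $B_n^L\ge2^{1+\sigma_n/2}$. Define
$$h_{n,j}=\tfrac13\,2^{-D}\big(2/B_n^L\big)^j\quad(j\ge0),\qquad h'_{n,j}=2^Dh_{n,j-D}\quad(j\ge D).$$
Then $1/h_{n,j}\in3\cdot2^D\mathbb N$, $1/h'_{n,j}\in\mathbb N$, and $(h'_{n,j})^2\le K2^{-j\sigma_n}$.

Given $\alpha$, let $n$ be the least even integer with $n\ge|\alpha|+d$. Each $P\in\mathcal P_\alpha$ has degree at most $n$, and we fix a representation
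$$P(t)=\sum_{v\in\{0,\dots,n\}^d}q_v(v\cdot t),\qquad\deg q_v\le n.$$
One exists because each monomial of degree $r\le n$ in $t$ is a multiple of a coefficient of the polynomial $v\mapsto(v\cdot t)^r$. These coefficients are linear combinations of its values on $\{0,\dots,n\}^d$.

For $j\ge D$ put $P_j(t)=\sum_v(I_{h'_{n,j}}q_v)(v\cdot t)$. Define $\beta_{\alpha,j}$ by (7) with each $P$ replaced by $P_j$, and let
$$\phi_j=\sum_{\alpha\in\mathcal I^d}\Delta^\alpha\beta_{\alpha,j}.$$
On $Q_\alpha$ we have $|P-P_j|\le K(h'_{n,j})^2$. Since $n\le|\alpha|+d+1$, and since $\mathcal L_\alpha$ is unchanged,
$$\operatorname{supp}\beta_{\alpha,j}\subset Q_\alpha,\qquad\|\beta_{\alpha,j}-\beta_\alpha\|_\infty\le K2^{-j(d+(m-|\alpha|)_+)}. \tag{8}$$
The function $\phi_j$ is continuous and vanishes outside $(1-m,1)^d$. As $P_j=P$ on $\mathbb Z^d$, it also satisfies $\phi_j(k)=\phi(k)=\delta_{k,0}$ for $k\in\mathbb Z^d$.

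*Theorem 3:* There is a refinement net with $L$ layers per level and
$$C\le K_d\,L^{2d+2}\,2^{m/(2L)} \tag{9}$$
channels with the following property. For all $j\ge D$, $k\in\Lambda_j$ and $x\in Q$, fixed entries of $z_{j,k}(x)$ equal $\rho(\pm\phi_j(2^jx-k))$ and $|\beta_{\alpha,j}(2^jx-k)|$, $\alpha\in\mathcal I^d$.

*Proof:* We use two groups of channels. The first refines polynomials, and the second forms the outputs.

*Step 1: The first group.* For a family $\mathbf h=(h_n)$ of mesh sizes, let $X^{\mathbf h}(t)$ list $1$, $t$, and all $u_n^{h_n}(v\cdot t)$ with $v\in\{0,\dots,n\}^d$. By (4), there are matrices $\mathbf T_e$ such that
$$X^{2\mathbf h}(2t-e)=\mathbf T_eX^{\mathbf h}(t)\qquad\text{if all }1/h_n\in6\mathbb N. \tag{10}$$
Apply (3) $L$ times to each block, with $B=B_n$, and merge adjacent matrices. Carry $1$ and $t$ along as $\rho(1)$ and $\rho(\pm t_i)$. This gives a bias-free network $\mathcal N$ of $L$ rectified layers and a matrix $\mathbf M$ with
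$$\mathbf M\,\mathcal N\big(X^{(B_n^Lh_n)_n}(t)\big)=X^{\mathbf h}(t)\quad\text{for all }\mathbf h\text{ and }t.$$
Write $\mathbf h_j=(h_{n,j})_n$ and put $Y_j=\mathcal N\circ X^{(B_n^Lh_{n,j})_n}$, so that $\mathbf MY_j=X^{\mathbf h_j}$. Since $B_n^Lh_{n,j+1}=2h_{n,j}$, (10) yields
$$Y_{j+1}(2t-e)=\mathcal N\big(\mathbf T_e\mathbf M\,Y_j(t)\big).$$
This recursion has the form (1). It therefore places $Y_j(2^jx-k)$ at every site, provided the input stage supplies $Y_0(x-k)$ for $k\in\Lambda_0$. Each entry of $X^{\mathbf h}(x-k)$ is a piecewise linear function of one linear form in $x$, with finitely many breakpoints for $x\in Q$. So one hidden layer followed by $\mathcal N$ serves as the input stage.

*Step 2: An output network.* For $b\in\mathbb Z$ and $1/h\in\mathbb N$ we have $(I_hq)(s+b)=I_h[q(\cdot+b)](s)$. Thus, for $l\in\mathbb Z^d$, each $P_j(t+l)$ is a linear function of $X^{\mathbf h'_j}(t)$ with coefficients independent of $j$, where $\mathbf h'_j=(h'_{n,j})_n$. The same holds for the shifted members of $\mathcal L_\alpha$.

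The minimum in (7) has at most $2^d+2d\le2^{d+1}$ terms. By $\min\{a,b\}=\rho(a)-\rho(-a)-\rho(a-b)$, it takes $d+1$ layers. One further layer gives all $|\beta_{\alpha,j}(t+l)|$ with $0\le l\le\alpha$, and another gives the outputs in the theorem. Hence there are matrices $\Gamma_1,\dots,\Gamma_D$, independent of $j$ and with at most $K_dm^{2d}$ rows, such that the recursion
$$O_j^0=X^{\mathbf h'_j},\qquad O_j^r=\rho\big(\Gamma_rO_j^{r-1}\big)$$
ends with the required list of outputs $O_j^D$.

*Step 3: The second group.* We spread these $D$ layers over $D$ consecutive levels. For $1\le r\le D$ and $a\in\{0,\dots,2^{D-r}-1\}^d$, reserve a block $(r,a)$ of channels. At a site of level $j\ge r$ with local coordinate $t$, this block is to hold
$$O^r_{j+D-r}\big(2^{D-r}t-a\big). \tag{11}$$
For $r=0$, expression (11) equals $X^{2^D\mathbf h_j}(2^Dt-a)$. By $D$ applications of (10), this is a linear function of $Y_j(t)$ with coefficients independent of $j$, so the blocks $(0,a)$ need no channels of their own.

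Replace $(j,t)$ in (11) by $(j+1,2t-e)$. This shows that block $(r,a)$ of child $e$ is $\rho\circ\Gamma_r$ applied to block $(r-1,\,2^{D-r}e+a)$ of its parent. We include this rule in $W_e$ and let $V_2,\dots,V_L$ act as the identity on these nonnegative channels. At level 0 they are set to zero. By induction on $r$, block $(r,a)$ is correct at all levels $j\ge r$. Block $(D,0)$ holds the outputs.

*Step 4: Counting.* We have $B_n\le K_d(1+2^{(m-n)/(2L)})$. Therefore
$$C\le2d+1+9\sum_nB_n(n+1)^{d+2}+K_dm^{2d}\le K_d\Big(m^{2d+2}+2^{m/(2L)}\sum_{n\ge0}(n+1)^{d+2}2^{-n/(2L)}\Big).$$
The last series is at most $K_dL^{d+3}$, and $(m/L)^{2d+2}\le K_d2^{m/(2L)}$. This proves (9). ■

The target enters only now. Let $\kappa$ be the polynomial of degree less than $m$ that satisfies $\int_Q\kappa P=P(0)$ for all polynomials $P$ of degree less than $m$. As readout weights we use
$$c_k(f)=f(2^{-j}k)\qquad\text{or}\qquad c_k(f)=\int_Qf\big(2^{-j}(k+y)\big)\kappa(y)\,dy. \tag{12}$$
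The first choice is for bounded continuous $f$ and $p=\infty$. The second is for any $f\in L_p(\mathbb R^d)$. Put
$$A_jf(x)=\sum_{k\in\mathbb Z^d}c_k(f)\,\phi_j(2^jx-k).$$
For $x\in Q$, only $k\in\Lambda_j$ contribute. So on $Q$, $A_jf$ is the readout of level $j$ that puts the weights $\pm c_k(f)$ on two channels of site $k$. A local change of $f$ alters only nearby weights, and with the first choice in (12), $A_jf$ interpolates $f$ on the grid.

*Theorem 4:* Let $1\le p\le\infty$, and let $f$ and its weights be as in (12). For all $j\ge D$,
$$\|f-A_jf\|_p\le K\,\Omega_j,\qquad\text{where }\ \Omega_j:=\omega_m(f,2^{-j})_p+2^{-jm}\|f\|_p. \tag{13}$$

*Proof:* Let $\tau=2^{-j}$. By the equivalence of the modulus of smoothness and the $K$-functional [15, Ch. 5, Thm. 4.12], there is $g\in W_p^m(\mathbb R^d)$ with
$$\|f-g\|_p+\tau^m\|g\|_{W^m_p}\le K\Omega_j.$$
If $p=\infty$, this $g$ is continuous. We use two elementary bounds, in which $\gamma$ is bounded and supported in $[-m,m]^d$ and $1\le r\le\infty$:
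$$\tau^{d/p}\|c(f)\|_{\ell_p}\le K\|f\|_p,\qquad\Big\|\sum_kb_k\gamma(2^j\cdot-k)\Big\|_r\le K\|\gamma\|_\infty\,\tau^{d/r}\|b\|_{\ell_r}. \tag{14}$$

Let $S_jf=\sum_kc_k(f)\phi(2^j\cdot-k)$. By (14), $S_j$ is bounded uniformly in $j$. It reproduces polynomials of degree less than $m$, and its values on $\tau(k+Q)$ depend only on $f$ in $\tau(k+[0,m]^d)$. On this larger cube, the Bramble–Hilbert lemma approximates $g$ by such a polynomial within $K\tau^m$ times the local $W_p^m$ norm of $g$. The cubes have bounded overlap, so $\|g-S_jg\|_p\le K\tau^m\|g\|_{W_p^m}$. Consequently,
$$\|f-S_jf\|_p\le K\Omega_j. \tag{15}$$

Next, $\Delta^\alpha c(g)=c(\Delta_\tau^\alpha g)$, where $\Delta^\alpha_\tau$ is the difference with step $\tau$. Also $\|\Delta^\alpha_\tau g\|_p\le K\tau^{\min\{|\alpha|,m\}}\|g\|_{W_p^m}$. Writing $f=(f-g)+g$, we obtain
$$\tau^{d/p}\|\Delta^\alpha c(f)\|_{\ell_p}\le K\tau^{-(m-|\alpha|)_+}\,\Omega_j .$$
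By (6),
$$A_jf-S_jf=\sum_\alpha\sum_k(\Delta^\alpha c(f))_k\,(\beta_{\alpha,j}-\beta_\alpha)(2^j\cdot-k).$$
For every $r\ge p$, the bounds (8), (14) and $\|\cdot\|_{\ell_r}\le\|\cdot\|_{\ell_p}$ now give
$$\|A_jf-S_jf\|_r\le K\tau^{d+d/r-d/p}\,\Omega_j\le K\Omega_j. \tag{16}$$
Taking $r=p$ and adding (15) proves (13). ■

One network is thus universal in $L_p(Q)$ for every $p<\infty$, and in $C(Q)$, after the target is extended to a compactly supported function on $\mathbb R^d$. On the unit ball of $W_p^m$ its error is $\mathcal O(N^{-m/d})$ with $\mathcal O(N)$ edges. No method with $\mathcal O(N)$ parameters depending continuously on $f$ has a better worst-case order [16].

The connectivity of [2] can be retained as well.

*Corollary 5:* The functions $A_jf$, $j\ge D$, are on $Q$ the readouts of a convolution network in which every hidden neuron has at most two incoming and two outgoing edges. It repeats one block of at most $m+K_d$ layers and has at most $K2^{jd}$ edges up to level $j$.

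*Proof:* Take $L=1$, and note that all channels are nonnegative. Using binary trees, make one copy of channel $i'$ for each nonzero entry $W_e(i,i')$. Send this copy to child $e$ with weight $|W_e(i,i')|$. There, for each $i$, add the terms belonging to positive entries and to negative entries in two separate binary trees. Then rectify the difference of the two sums.

All earlier rectifiers act as the identity, so the block computes $\rho\circ W_e$. Its depth is at most $2\lceil\log_2C\rceil+d+2\le m+K_d$, by (9). No $W_e$ uses the output channels, so these feed only the readout. Since $x\ge0$ on $Q$, the input stage can be rewritten in the same way. ■

Refinement may also be stopped at different levels in different places. This handles functions whose smoothness is measured in a weaker norm than the error.

*Corollary 6:* Let $1\le p<r\le\infty$, $\delta=1/p-1/r$ and $d\delta<s<m$. Suppose that $\|f\|_p+\sup_{\tau>0}\tau^{-s}\omega_m(f,\tau)_p\le1$. For each $J\ge D$, the net of Theorem 3 has a subnetwork with at most $K2^{Jd}$ edges and a linear readout $F$ of its neurons such that
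$$\|f-F\|_{L_r(Q)}\le K2^{-Js}.$$
Here $K$ may also depend on $p,r,s$.

*Proof:* Use the averages in (12) and put $g_j=S_jf-S_{j-1}f$. By (15), $\|g_j\|_p\le K2^{-js}$ and $f=S_Jf+\sum_{j>J}g_j$ in $L_p$.

The integer shifts of the $\beta_i$ span the continuous univariate piecewise polynomials of degree less than $m$ with integer knots. Taking tensor products, we can write $g_j=\sum_{\alpha,k}b^j_{\alpha,k}\beta_\alpha(2^j\cdot-k)$. The functions in this sum that do not vanish on a given cell are linearly independent there. Equivalence of norms on each cell gives $\|b^j\|_{\ell_p}\le K2^{j(d/p-s)}$.

Choose $\epsilon>0$ with $\theta:=s-(d+\epsilon)\delta>0$. Terms with $k\notin\Lambda_j$ vanish on $Q$. Among the others, keep the $n_j=\lfloor2^{Jd-\epsilon(j-J)}\rfloor$ with the largest coefficients in modulus. The remaining coefficients have $\ell_r$ norm at most $(n_j+1)^{-\delta}\|b^j\|_{\ell_p}$. By (14), dropping them costs at most $K2^{-Js}2^{-\theta(j-J)}$ in $L_r(Q)$.

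In the kept terms, replace $\beta_\alpha$ by $\beta_{\alpha,j}$. By (8) and (14), this costs at most $K2^{-jd}2^{j(d\delta-s)}\le K2^{-js}$. Replacing $S_Jf$ by $A_Jf$ costs at most $K2^{-Js}$, by (16). Summing over $j>J$ gives the error bound.

The resulting $F$ uses only levels $0,\dots,J$, the kept sites and their ancestors. These are at most $K2^{Jd}+\sum_{j>J}(j-J)n_j\le K2^{Jd}$ sites. ■

### C. Optimality of the Number of Channels

We prove the lower bound for a much larger class. A *local net* has an input stage of at most $K_0$ neurons, followed by $J$ levels of $L$ ReLU layers each. Each layer of level $j$ has at most $K_02^{jd}$ sites in $\mathbb Z^d$, with at most $C$ neurons per site. A neuron at site $k$ receives input only from sites of the preceding layer within maximum-norm distance $R$ of $k$, or of $\lfloor k/2\rfloor$ in the first layer of a level. The output is any affine combination of all neurons.

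Weights and biases are arbitrary. They need not be shared, and they may depend on the target and on $J$. Truncated refinement nets are local nets with $R=0$.

*Theorem 7:* Fix $d,L,C,R,K_0$ and put $w=(4RL+2)^d$. There is $c>0$ such that every local net with $J$ levels and output $F$ satisfies
$$\|x_1^2-F\|_{L_1(Q)}\ge c\,2^{-2Jd}(wC+1)^{-2LJ}. \tag{17}$$
Hence approximating $x_1^2$ with error $\mathcal O(2^{-Jm})$ in any $L_p(Q)$, as $J\to\infty$, requires
$$wC+1\ge2^{(m-2d)/(2L)}.$$
If every hidden neuron has at most two incoming edges, it also requires $L\ge(m-2d)/4$.

*Proof:* Fix a neuron and trace the sites of its ancestors backwards. Let $a=2R(L+1)+1$, and suppose these sites have diameter at most $a$ in the last layer of some level. Then they have diameter at most $a+2R(L-1)=4RL+1$ throughout that level. In the last layer of the preceding level, their diameter is at most $(4RL+2)/2+2R=a$. The trace starts with diameter zero, so the neuron has at most $wC$ ancestors in each layer after the input stage.

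Restrict the network to a unit segment in $Q$ parallel to the first axis. There is a partition into at most $2^{K_0}$ intervals on which the whole input stage is affine. Each layer of ancestors splits each interval into at most $wC+1$ parts. The network has $\mathcal O(2^{Jd})$ neurons, so on the segment $F$ has
$$\nu=\mathcal O\big(2^{Jd}(wC+1)^{LJ}\big)$$
affine pieces.

On an interval of length $\ell$, the $L_1$ distance from $x_1^2$ to the affine functions is $\ell^3/16$. By convexity, the error on the segment is at least $1/(16\nu^2)$. Integrating over the other coordinates gives (17). Comparing exponential rates gives the bound on $C$.

Finally, a neuron whose two inputs have at most $\nu'$ pieces each has at most $4\nu'$ pieces. With two incoming edges we may therefore replace $wC+1$ by 4 in (17), which gives the bound on $L$. ■

Theorems 3, 4 and 7 show that, for fixed $d$, $L$ and $R$, the least number of channels that permits order $m$ lies between two constant multiples of $2^{m/(2L)}$. With two edges per neuron, Corollary 5 and Theorem 7 show that the least number of layers per level is of exact order $m$.

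In particular, a bounded number of channels limits the order. Any unbounded growth removes this limit.

*Corollary 8:* Let $2d+1\le C_0\le C_1\le\cdots$. Consider networks of the form (1) with $L=1$, with sites $\{0,\dots,2^{j+1}-1\}^d$ and at most $C_j$ channels at level $j$, and with filters that may depend on $j$ but not on $f$. The following are equivalent.

(a) One such network has, for every $m$ and all large $j$ (depending on $m$), readouts with weights (12) that satisfy (13) on $Q$, with a constant independent of $f$ and $j$.

(b) $C_j\to\infty$.

*Proof:* If $(C_j)$ is bounded, Theorem 7 shows that (a) fails for a smooth compactly supported $f$ equal to $x_1^2$ on $Q$.

Now let $C_j\to\infty$. Carry $1$ and the local coordinate in $2d+1$ channels. We start the order $m$ net of Theorem 3 at a level $j_m$ with $2^{j_m}\ge m$, so that the sites include $\Lambda_j$ from then on. Its two-layer input stage is placed at levels $j_m-1$ and $j_m$, with one copy of the first layer for each child. It is built to supply $Y_0(t)$ at each site of level $j_m$ whenever $|t|_\infty\le m$, and to supply the entries $1$ and $\rho(\pm t_i)$ always. The number of channels required depends only on $m$ and $d$. If $j_2<j_3<\cdots$ increases fast enough, all these nets therefore fit side by side.

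If a site has $|t|_\infty\le m$, so do all its ancestors. Its order $m$ output at level $j\ge j_m+D$ is then $\phi_{j-j_m}(t)$. If $|t|_\infty>m$, the affine terms in (7) force the output to be zero, whatever the other channels hold, and this again equals $\phi_{j-j_m}(t)$. The functions $\beta_{\alpha,j-j_m}$ satisfy (8) with a larger constant. The proof of Theorem 4 uses no other property of them, so (a) follows. ■

*Remarks:* (i) The B-spline of order $m$ is a finite combination of integer shifts of the $\beta_i$. By (8), readouts of level $j$ converge geometrically to its shifts at that resolution, and increasing the $\sigma_n$ gives any prescribed geometric rate. The refinement relation [2, Prop. 6] starts from exact coarse B-splines, which a ReLU network cannot supply for $m\ge3$. Here one fixed piecewise linear input suffices.

(ii) All statements assume exact arithmetic. We have not optimized the dependence on $d$ or the factor $L^{2d+2}$ in (9). The choice $L=m$ gives a number of channels polynomial in $m$, and the least number in that regime is not determined here.
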